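# When does a cluster keep its name? Sharp limits for overlap mapping in dynamic clustering of panel data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic clustering methods carry cluster names from one cross-section to the next by maximizing the overlap in membership. We ask when this mapping step is right. We study an infinite cross-section with $K$ known centers, in which latent types follow a stationary Markov chain and switch with probability at most $p$. Suppose there is no shrinkage, and the matrix of label probabilities given the type is constant over time with distinct columns. Then the mapping is right whenever $p/(1-p)<\sin(\pi/K)$, however noisy the labels are. If the number of types is unrestricted, no method based on pairwise tables has a better guarantee. Indeed, for $1\le\lfloor r/2\rfloor\le K/3$, the $r$-way contingency tables at all lags identify the names in all such models if and only if $p/(1-p)<\sin(\lfloor r/2\rfloor\pi/K)$. Shrinkage removes the guarantee. For every shrinkage parameter in $(0,1)$, there is a panel of three Gaussian clusters without any switching in which the mapping keeps making errors forever. For correctly specified $K$, we give a sufficient condition on the error rates, with the best possible constant, that allows for any shrinkage and for time-varying cluster shapes.

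**Key words:** dynamic clustering, label switching, assignment problem, shrinkage, identification.
**JEL classification:** C33, C38.

## 1 Introduction

We determine when the names of clusters can be tracked through a panel by looking at their members. A cross-sectional clustering algorithm returns a partition without names. Custodio João et al. (2022), building on Kalnis et al. (2005) and Oliveira and Gama (2010), name the new clusters by maximizing the trace of their contingency table with the previous assignments. They then shrink each observation towards the cluster that inherited its previous name. An error in this mapping step affects entire clusters at once, and it also sends the shrinkage in the wrong direction. Their analytical results concern two clusters whose names are known, so they do not cover this step.

The closest analysis that we know of is that of Lin and Lei (2024), who use the same mapping for dynamic networks. They call two partitions alignable if their contingency table is diagonally dominant. They show that the true memberships are alignable if the number of switching units is less than half the size of the smallest cluster. The mapping, however, is applied to estimated labels. When clusters overlap heavily, the table of these labels can be far from diagonally dominant even if no unit ever switches.

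We study the mapping in an infinite cross-section with $K$ known centers and stationary Markov switching with probability at most $p$. We obtain three sets of results.

First, suppose there is no shrinkage and the misclassification probabilities are constant over time. Then the labels need not be accurate at all, as long as no two of them are statistically identical. The mapping is right if $p$ is below a threshold, which we compute exactly for every number of clusters and latent types. One might expect this threshold to be $1/2$, and it is for reversible switching. With at least as many types as clusters, it is in general only about $\pi/K$. Above it, noise can turn the moves of a small minority into an apparent rotation of all clusters.

Second, we ask whether another method could do better in this setting, with the number of types unrestricted. For $K\ge3$, no method based on two-way or three-way tables can, even if it uses all lags of an infinitely long panel. More generally, we find the exact threshold for $r$-way tables whenever $\lfloor r/2\rfloor\le K/3$. Complete label histories restore the threshold $1/2$.

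Third, we add shrinkage. With two clusters and common symmetric noise, it is harmless for the mapping. With three Gaussian clusters, any positive amount of shrinkage can make the mapping err again and again, even at $p=0$. Some accuracy is therefore needed. If $K$ is correctly specified and the estimated clusters have the right sizes, it suffices that three odds sum to less than one: those of a previous misclassification, of a switch, and of a current misclassification. For $K\ge4$ the constant one cannot be improved.

Our work has three further links to earlier literature. The first is cyclic monotonicity. Asplund (1970) and Shiu (1976) show that a linear operator is $K$-cyclically monotone if and only if its numerical range lies in the sector $|\arg\zeta|\le\pi/K$. Once the mapping problem is written in those terms, their theorem explains the constant $\sin(\pi/K)$. For the exact constant with a given number of types, we add a decomposition into cycles, an idea related to the eigenvalue bounds of Kellogg and Stephens (1978).

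The second link is the identification of hidden Markov models; see Allman et al. (2009) and Alexandrovich et al. (2016). Our result for complete histories is in their spirit, and our dimension count follows a tradition that goes back to Blackwell and Koopmans (1957). Our main identification result differs in three ways: the labels are permuted arbitrarily at each date, the label probabilities may be rank deficient, and the order of the tables does not grow with the number of types. Matias and Miele (2017) discuss label switching across dates in dynamic networks and resolve it by restricting the connectivity parameters.

The third link is recent work on optimal classification under slow switching, such as Kaddouri and Ndaoud (2026). There the two centers are fixed over time, so that no mapping is needed.

Section 2 describes the model and the mapping. Section 3 gives the analytical results, Section 4 illustrates them numerically, and Section 5 concludes. The proofs are collected in Appendix A.

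## 2 Methodology

### 2.1 Cross-sectional clustering

Units are independent and identically distributed, so we suppress the unit index. A unit has a latent type $z_t\in\{1,\dots,L\}$. The type follows a stationary Markov chain with transition matrix $P$ and marginal probabilities $\mu_z>0$, where

$$P_{zz}\ge1-p\quad\text{for all }z,\qquad 0\le p<1. \tag{1}$$

Given the path of types, the observations $x_t$ are independent, and the law of $x_t$ depends only on $z_t$ and $t$.

The *candidate label* $y_t\in\{1,\dots,K\}$ is the index of the center $c_{k,t}$ nearest to $x_t$. Ties have probability zero. As in Section 3 of Custodio João et al. (2022), we abstract from the estimation of the centers. The case $L=K$ is the correctly specified one, while $L>K$ allows for heterogeneity within clusters. The *confusion matrix* is

$$B_t(z,k)=\mathbb P(y_t=k\mid z_t=z).$$

Some of our results use the following assumption.

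**Assumption C.** *$B_t=B$ does not depend on $t$, and the columns $f_1,\dots,f_K$ of $B$ are distinct.*

Under Assumption C, cluster $k$ draws its members from the types in the same way at each date, and in a different way from every other cluster. This is what gives it an identity. The centers and observations may still be shifted, rotated, and rescaled together in any way from one date to the next. No accuracy is assumed: all entries of $B$ may be arbitrarily close to $1/K$.

Every confusion matrix can occur, for instance when $x_t$ takes only the values $c_{1,t},\dots,c_{K,t}$. We write $\langle u,v\rangle=\sum_z\mu_zu(z)v(z)$ and $\|u\|^2=\langle\bar u,u\rangle$.

### 2.2 Mapping and shrinkage

The algorithm sees the partition at date $t$, but it does not know which of its cells continues which earlier cluster. Let $h_t$ be the index of the center to which the unit is finally assigned, with $h_1=y_1$. For $t\ge2$, the contingency table and the mapping are

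$$C_t(j,k)=\mathbb P(h_{t-1}=j,\ y_t=k),\qquad \tau_t\in\arg\max_\tau\sum_{j=1}^KC_t(j,\tau(j)), \tag{2}$$

where $\tau$ ranges over all permutations. The use of probabilities in (2) corresponds to an infinite cross-section. Only Corollary 1 concerns finitely many units.

The unit's previous cluster is now taken to be at center $j=\tau_t(h_{t-1})$. For a shrinkage parameter $\varepsilon\in[0,1)$, the assignment rule of Custodio João et al. (2022) is

$$\tilde x_t=(1-\varepsilon)x_t+\varepsilon c_{j,t},\qquad 
h_t=\begin{cases}y_t&\text{if }|\tilde x_t-c_{y_t,t}|<|\tilde x_t-c_{j,t}|,\\ j&\text{otherwise.}\end{cases} \tag{3}$$

The mapping is *correct* at $t$ if $\tau_t$ is the identity, and it *errs* otherwise. Our statements hold for every way of breaking ties in (2). The advantage of the identity over a permutation $\tau$ is

$$\Delta_t(\tau)=\sum_j\big(C_t(j,j)-C_t(j,\tau(j))\big).$$

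## 3 Analytical results

### 3.1 Mapping without shrinkage

If $\varepsilon=0$, then $h_t=y_t$, and under Assumption C we have $C_t(j,k)=\langle f_j,Pf_k\rangle$. For $K,L\ge2$ define

$$m_{K,L}=\max_{0\le a<\ell\le L}\sin\Big(\frac{2\pi a}{\ell}-\frac\pi K\Big),\qquad 
p_{K,L}=\frac{\sin(\pi/K)}{\sin(\pi/K)+m_{K,L}}, \tag{4}$$

where $a$ and $\ell$ are integers.

**Proposition 1.** *Let $\varepsilon=0$.*

*(i) Under Assumption C, every permutation $\tau$ satisfies*

$$\Delta_t(\tau)\ \ge\ \frac12\Big(1-\frac p{p_{K,L}}\Big)\sum_j\|f_j-f_{\tau(j)}\|^2. \tag{5}$$

*Hence the mapping is correct at all dates if $p<p_{K,L}$. If the chain of types is reversible, $p_{K,L}$ can be replaced by $1/2$.*

*(ii) If $p>p_{K,L}$, there is a model with at most $L$ types that satisfies (1) and Assumption C, and in which the mapping errs at every date.*

Since $m_{K,L}\le1$, the mapping is correct for any number of types if

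$$\frac p{1-p}<\sin\frac\pi K. \tag{6}$$

This is the exact threshold if $L\ge4K$, and also if $L\ge K$ and $K\equiv2\pmod4$. In both cases $a/\ell=(K+2)/(4K)$ is admissible in (4). The noise does not enter the threshold. It does affect how many units are needed.

**Corollary 1.** *Let $\varepsilon=0$, let Assumption C hold, and let $p<p_{K,L}$. Put $g=\frac12(1-p/p_{K,L})\min_{j\ne k}\|f_j-f_k\|^2$. If (2) is computed from the frequencies of $N$ units, the mapping is correct at all dates up to $T$ with probability at least $1-2K^2T\exp(-Ng^2/2)$.*

The failure in Proposition 1 does not depend on unusual cluster shapes or on misspecification.

**Corollary 2.** *Let $\varepsilon=0$. Consider $K=L\ge3$ equally large clusters with $\mathrm N(0,\sigma^2I_2)$ noise, centered at the vertices of a regular $K$-gon. Suppose that $p/(1-p)>\tan(\pi/K)$, or that $p/(1-p)>\sin(\pi/K)$ and $K\equiv2\pmod 4$. Then there is a transition matrix satisfying (1) such that, for all large $\sigma$, the mapping at every date has no fixed point.*

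In this example, a fraction $p$ of the units jumps about a quarter of the way around the polygon. Heavy noise blurs everything except the average direction of movement, which is a rotation by about $p$ radians. When that angle exceeds half the angle between neighboring centers, every cluster passes its name to another one.

### 3.2 Mapping with more cross-sections

The mapping (2) uses only two adjacent dates. It is natural to try more lags, or to cross-tabulate more than two dates at once.

In this subsection, a *model* is a triple $(\mu,P,B)$ with any finite number of types that satisfies (1) and Assumption C. Time runs over $\mathbb Z$. Suppose that two models have label processes $y$ and $\tilde y$, and that permutations $\rho_t$ satisfy

$$(\tilde y_{t_1},\dots,\tilde y_{t_r})\ \overset d=\ \big(\rho_{t_1}(y_{t_1}),\dots,\rho_{t_r}(y_{t_r})\big)\quad\text{for all }t_1<\dots<t_r. \tag{7}$$

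We say that *$r$-way tables identify the mapping* at $p$ if (7) always forces $\rho_t$ to be constant in $t$. If they do not, two panels have identical $r$-way tables but call for different mappings. No procedure based on these tables can then be right for both. *Complete histories* refers to the case where (7) holds for all $r$.

**Proposition 2.** *(i) Let $n=\lfloor r/2\rfloor$ satisfy $1\le n\le K/3$. Then $r$-way tables identify the mapping if and only if*

$$\frac p{1-p}<\sin\frac{n\pi}K. \tag{8}$$

*(ii) For $K\ge2$, complete histories identify the mapping if and only if $p<1/2$.*

For $r=2$ and $r=3$, condition (8) is the same as (6). The simple rule (2) without shrinkage therefore has the best possible guarantee among all procedures based on such tables. Longer lags and a third date add nothing in the worst case.

Each further pair of dates raises the tolerable switching odds by about $\pi/K$, as long as $r$ is small relative to $K$. For small $p$ and large $pK$, tables of order about $2pK/\pi$ are thus necessary and sufficient.

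### 3.3 Mapping with shrinkage

If $\varepsilon>0$, the mapping affects the assignments through (3), and these enter the next table. The outcome of this feedback depends on the number of clusters.

**Proposition 3.** *Let $x_t=c_{z_t}+\eta_t$ be univariate, with fixed centers and independent, identically distributed noise.*

*(i) Let the centers be $0$ and $1$, let $\eta_t$ have a positive symmetric density, and let $p<1/2$. Then the mapping is correct at all dates for every $\varepsilon\in[0,1)$.*

*(ii) Let the centers be $-1,0,1$, with probabilities $(1-w)/2,\ w,\ (1-w)/2$, and let $\eta_t\sim\mathrm N(0,\sigma^2)$. For every $\varepsilon\in(0,1)$, there are $\sigma>0$, $w\in(0,1)$, and $T_0<\infty$ such that the mapping errs at least once in every $T_0$ consecutive dates. This holds for $p=0$ and for all sufficiently small $p>0$. If $\varepsilon\ge2/3$, one can take any $w\in(1/2,1)$ and then any sufficiently small $\sigma$.*

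Part (i) shows that, in an infinite cross-section, nothing is lost by omitting the mapping from the two-cluster analysis of Custodio João et al. (2022). Part (ii) shows that this changes when one cluster is added. By Proposition 1, the mapping never errs in the same panel if $\varepsilon=0$, so the errors are caused by the shrinkage.

The reason is that rule (3) impedes entry into the middle cluster more than exit from it. Its members accumulate under the outer names, until the correct mapping no longer has the largest overlap.

A guarantee under shrinkage must therefore involve the quality of the assignments. Let $L=K$, and let $A_t(z,j)=\mathbb P(h_t=j\mid z_t=z)$. For a $K\times K$ confusion matrix $A$ with positive diagonal, define

$$\alpha(A)=\frac{\max_k\,(\mu A)_k/\mu_k}{\min_kA(k,k)}-1. \tag{9}$$

If the estimated clusters have the right sizes, then $\mu A=\mu$ and $\alpha(A)=e/(1-e)$, where $e$ is the largest misclassification rate of any type. The next result does not use Assumption C.

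**Proposition 4.** *Let $L=K$ and $\varepsilon\in[0,1)$. If*

$$S=\alpha(A_{t-1})+\frac p{1-p}+\alpha(B_t)<1, \tag{10}$$

*then $C_t(j,k)\le S\sqrt{C_t(j,j)\,C_t(k,k)}$ for all $j\ne k$, and the mapping is correct at $t$. Conversely, let $K\ge4$. For any three nonnegative numbers with sum above one, there is a model in which the three terms of (10) take these values at $t=2$ and the mapping errs at that date.*

Suppose the cluster sizes are right and both misclassification rates equal $p$. Then (10) holds for $p<1/4$. Diagonal dominance is guaranteed only if $(1-p)^3\ge1/2$, that is, up to $p\approx0.206$.

## 4 Numerical illustration

Table 1 evaluates the thresholds of Propositions 1 and 2. With a handful of clusters, they are far above the switching rates for which the method is intended. They become restrictive for fine classifications.

**Table 1:** Thresholds for $p$. The first column is $p_{K,K}$. The others follow from (8), with the number of types unrestricted. Dashes mark cases not covered by Proposition 2.

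| $K$ | Mapping (2), $L=K$ | $r=2,3$ | $r=4,5$ | $r=6,7$ |
|---|---|---|---|---|
| 3 | 0.500 | 0.464 | – | – |
| 4 | 0.423 | 0.414 | – | – |
| 6 | 0.333 | 0.333 | 0.464 | – |
| 10 | 0.236 | 0.236 | 0.370 | 0.447 |
| 30 | 0.095 | 0.095 | 0.172 | 0.236 |
| 50 | 0.059 | 0.059 | 0.111 | 0.158 |

For a failure that can be checked by hand, take $\varepsilon=0$ and six equally likely types. Let $y_t-z_t$ equal $0,1,\dots,5$ modulo six with probabilities $(4,3,1,0,1,3)/12$. Let 40% of the units move two types ahead in each period. The correct label is the most likely one for every type, and most units stay. Still, $36\,C_t(j,j+d)$ equals

$$1.20,\quad1.25,\quad1.05,\quad0.80,\quad0.75,\quad0.95\qquad\text{for }d=0,\dots,5.$$

Every name therefore moves on by one cluster per period.

For a failure caused by shrinkage, take $\sigma=0.5$, $w=0.6$, $p=0$, and $\varepsilon=2/3$ in Proposition 3(ii). Formula (A.3) bounds the limiting advantage of the identity by $-0.262w+0.342(1-w)\approx-0.02$. This is a long-run effect. At these values, a correctly assigned middle unit loses its label with probability $0.0027$ per period.

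## 5 Conclusion

Without shrinkage and under Assumption C, overlap mapping tolerates any amount of noise but only a limited amount of switching. With an unrestricted number of types, no method based on pairwise tables tolerates more. Feeding shrunk assignments back into the mapping gives up this robustness.

This suggests a small change to the algorithm when the misclassification probabilities are stable. One can compute (2) from the previous *candidate* labels, and use the shrunk assignments only in (3). The table then does not depend on $\varepsilon$, so Proposition 1 protects the names for every shrinkage parameter. This change does not by itself make the assignments accurate.

Our thresholds are worst-case results for known centers and fixed $K$. We have not determined the exact threshold for $r$-way tables when $r$ is finite and $\lfloor r/2\rfloor>K/3$.

## References

Alexandrovich, G., H. Holzmann, and A. Leister (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika 103*(2), 423–434.

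Allman, E. S., C. Matias, and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *The Annals of Statistics 37*, 3099–3132.

Asplund, E. (1970). A monotone convergence theorem for sequences of nonlinear mappings. *Proceedings of Symposia in Pure Mathematics 18*, Part 1, 1–9.

Blackwell, D. and L. Koopmans (1957). On the identifiability problem for functions of finite Markov chains. *The Annals of Mathematical Statistics 28*, 1011–1015.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Custodio João, I., J. Schaumburg, A. Lucas, and B. Schwaab (2022). Dynamic nonparametric clustering of multivariate panel data. Working paper, July 29, 2022.

Kaddouri, I. and M. Ndaoud (2026). Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123.

Kalnis, P., N. Mamoulis, and S. Bakiras (2005). On discovering moving clusters in spatio-temporal data. In *Advances in Spatial and Temporal Databases*, pp. 364–381. Springer.

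Kellogg, R. B. and A. B. Stephens (1978). Complex eigenvalues of a non-negative matrix with a specified graph. *Linear Algebra and its Applications 20*, 179–187.

Lin, K. Z. and J. Lei (2024). Dynamic clustering for heterophilic stochastic block models with time-varying node memberships. arXiv:2403.05654.

Matias, C. and V. Miele (2017). Statistical clustering of temporal networks through a dynamic stochastic block model. *Journal of the Royal Statistical Society, Series B 79*(4), 1119–1141.

Oliveira, M. and J. Gama (2010). Bipartite graphs for monitoring clusters transitions. In *Advances in Intelligent Data Analysis IX*, pp. 114–124. Springer.

Shiu, E. S. W. (1976). Cyclically monotone linear operators. *Proceedings of the American Mathematical Society 59*, 127–132.

## A Proofs of propositions

By (1) we can write $P=(1-p)I+pQ$, where $Q$ is stochastic and $\mu Q=\mu$. If $p=0$, we take $Q=I$. Let $D=\operatorname{diag}(\mu)$ and $M^\dagger=D^{-1}M^\top D$. Then $P^\dagger$ is the transition matrix of the time-reversed chain.

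We start with three lemmas. The first is a form of the interpolation formula behind the Bernstein–Boas inequality for trigonometric polynomials; see Boas (1954, Chapter 11).

**Lemma 1.** *Let $0<\beta<\pi/(2n)$, and let $\vartheta_j=(4j+1)\pi/(2n)$ for $j=0,\dots,n-1$. There are $w_j>0$ with $\sum_jw_j=1$ and*

$$\sum_jw_j\sin(m\vartheta_j)=\frac{\sin(m\beta)}{\sin(n\beta)},\qquad m=1,\dots,n.$$

*Proof.* We have $\cos(n\vartheta_j)=0$ and $\sin(n\vartheta_j)=1$. The second equality rules out $\vartheta_j\equiv-\vartheta_{j'}$ modulo $2\pi$. The numbers $\cos\vartheta_j$ are therefore the $n$ distinct zeros of the Chebyshev polynomial $T_n$, and $T_n'(\cos\vartheta_j)=n/\sin\vartheta_j$.

The ratio $\sin(m\vartheta)/\sin\vartheta$ is a polynomial of degree $m-1<n$ in $\cos\vartheta$. Lagrange interpolation at these zeros gives

$$\frac{\sin(m\beta)}{\sin\beta}=\sum_j\frac{\cos(n\beta)\,\sin(m\vartheta_j)}{n(\cos\beta-\cos\vartheta_j)}.$$

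Take $w_j=\sin\beta\cot(n\beta)/\big(n(\cos\beta-\cos\vartheta_j)\big)$. These weights are positive because $\cos\vartheta_j\le\cos(\pi/2n)<\cos\beta$. The case $m=n$ shows that they sum to one. □

The second lemma converts information about many dates into information about two adjacent dates. Let $b_t=B(z_t,\cdot)\in\mathbb R^K$, define $\tilde b_t$ likewise for the second model, and write $(b\circ\rho)(k)=b(\rho(k))$.

**Lemma 2.** *Let $p<1/2$, and let (7) hold with $r\ge2n$. There is a $t_0$ such that, for all $t\ge t_0$ and all complex polynomials $G,H$ of degree at most $n$,*

$$\mathbb E\big[G(b_t)H(b_{t+1})\big]=\mathbb E\big[G(\tilde b_t\circ\rho_t)\,H(\tilde b_{t+1}\circ\rho_{t+1})\big]. \tag{A.1}$$

*Proof.* We work with pairs $(u,\tilde u)$ of functions on the two type spaces, multiplied pointwise. These pairs form a finite-dimensional space. Put $e_{t,k}=(f_k,\tilde f_{\rho_t(k)})$.

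A *word* $\omega$ of length $m\ge0$ is a set of $m$ pairs $(s,k)$ with distinct dates $s$. It defines the events

$$E_\omega=\{y_s=k\text{ for all }(s,k)\in\omega\},\qquad\tilde E_\omega=\{\tilde y_s=\rho_s(k)\text{ for all }(s,k)\in\omega\}.$$

Let $v_t(\omega)=\big(\mathbb P(E_\omega\mid z_t=\cdot),\ \mathbb P(\tilde E_\omega\mid\tilde z_t=\cdot)\big)$. Let $V_t^m$ be the span of $v_t(\omega)$ over words of length at most $m$ with all dates before $t$. Define $W_t^m$ in the same way with dates after $t$. For $m\ge1$, conditioning on the type at $t$ gives

$$V_{t+1}^m=(P^\dagger\oplus\tilde P^\dagger)\Big(V_t^m+\sum_ke_{t,k}V_t^{m-1}\Big),\qquad 
W_{t-1}^m=(P\oplus\tilde P)\Big(W_t^m+\sum_ke_{t,k}W_t^{m-1}\Big).$$

Since $p<1/2$, all four transition matrices are strictly diagonally dominant, and hence invertible. So $\dim V_t^m$ is nondecreasing in $t$ and $\dim W_t^m$ is nonincreasing. Both are eventually constant. For all large $t$ and $1\le m\le n$, this forces

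$$e_{t,k}V_t^{m-1}\subseteq V_t^m,\qquad e_{t,k}W_t^{m-1}\subseteq W_t^m.$$

The spaces $V_t^0$ and $W_t^0$ contain $(1,1)$. For large $t$, every product of at most $n$ of the $e_{t,k}$, with repetitions allowed, therefore lies in both $V_t^n$ and $W_t^n$.

Now consider the bilinear form

$$\Lambda\big((u,\tilde u),(v,\tilde v)\big)=\mathbb E[u(z_t)v(z_{t+1})]-\mathbb E[\tilde u(\tilde z_t)\tilde v(\tilde z_{t+1})].$$

Take words $\omega$ and $\omega'$ of length at most $n$, with dates before $t$ and after $t+1$, respectively. The Markov property and (7) give

$$\Lambda\big(v_t(\omega),v_{t+1}(\omega')\big)=\mathbb P(E_\omega\cap E_{\omega'})-\mathbb P(\tilde E_\omega\cap\tilde E_{\omega'})=0.$$

So $\Lambda$ vanishes on $V_t^n\times W_{t+1}^n$. This proves (A.1) for monomials, and hence for polynomials. □

**Lemma 3.** *Let $R_1,\dots,R_n$ be nonnegative square matrices with row sums at most one. Let $\alpha_1,\dots,\alpha_n\ge0$ have sum $S\le1$. Then $M=(I+\alpha_1R_1)\cdots(I+\alpha_nR_n)$ satisfies $M_{jk}\le SM_{kk}$ for $j\ne k$.*

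*Proof.* We use induction on $n$. The empty product is trivial. Write $M=(I+\alpha_1R_1)M^-$. By the induction hypothesis, $M^-_{jk}\le(S-\alpha_1)M^-_{kk}$ for $j\neq k$. In particular, no entry in column $k$ of $M^-$ exceeds $M^-_{kk}$. Hence

$$M_{jk}\le(S-\alpha_1)M_{kk}^-+\alpha_1M_{kk}^-\le SM_{kk}.\qquad\square$$

### Proof of Proposition 1

**Part (i).** Give the directed edge $(z,z')$ the weight $\mu_zQ_{zz'}$. The total weights into and out of $z$ both equal $\mu_z$. By removing cycles one at a time, we can write these weights as a sum of simple directed cycles $\gamma$ with weights $w_\gamma>0$. Loops are allowed, and each cycle has length $\ell\le L$. Writing $\gamma=(\gamma_a)_{a\in\mathbb Z_\ell}$, we have for real $u,v$

$$\langle u,Pv\rangle=\sum_\gamma w_\gamma\sum_au(\gamma_a)\big[(1-p)v(\gamma_a)+p\,v(\gamma_{a+1})\big],\qquad 
\|u\|^2=\sum_\gamma w_\gamma\sum_au(\gamma_a)^2.$$

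Both sides of (5) therefore split into sums over pairs consisting of a cycle $\gamma$ and a cycle $(j_b)_{b\in\mathbb Z_k}$ of $\tau$, where $k\le K$. Fix such a pair and put $X_{a,b}=f_{j_b}(\gamma_a)$. Its contribution to $\Delta_t(\tau)=\sum_j\langle f_j,P(f_j-f_{\tau(j)})\rangle$ is $w_\gamma$ times

$$J=\sum_{a,b}X_{a,b}\big[(1-p)(X_{a,b}-X_{a,b+1})+p(X_{a+1,b}-X_{a+1,b+1})\big].$$

Let $\hat X(\phi,\theta)$ be the unitary discrete Fourier transform of $X$. Here $\phi,\theta\in(-\pi,\pi]$ are multiples of $2\pi/\ell$ and $2\pi/k$, respectively. Then

$$J=\sum_{\phi,\theta}|\hat X(\phi,\theta)|^2\big[(1-p)(1-\cos\theta)+p(\cos\phi-\cos(\phi+\theta))\big].$$

The bracket vanishes at $\theta=0$. For $\theta\ne0$ we have $|\cot(\theta/2)|\le\cot(\pi/K)$, so that

$$\frac{\cos\phi-\cos(\phi+\theta)}{1-\cos\theta}=\cos\phi+\sin\phi\cot\frac\theta2\ \ge\ -\frac{\sin(|\phi|-\pi/K)}{\sin(\pi/K)}\ \ge\ -\frac{m_{K,L}}{\sin(\pi/K)}.$$

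The bracket is thus at least $(1-p/p_{K,L})(1-\cos\theta)$. Moreover,

$$\sum_{\phi,\theta}|\hat X(\phi,\theta)|^2(1-\cos\theta)=\tfrac12\sum_{a,b}(X_{a,b}-X_{a,b+1})^2.$$

Summing over all pairs of cycles gives (5). If $p<p_{K,L}$, the right-hand side of (5) is positive for every $\tau$ other than the identity, because the columns are distinct.

For a reversible chain the edge weights are symmetric. Cycles of length at most two then suffice, and $p_{K,2}=1/2$.

**Part (ii).** For $K=2$ we have $p_{2,L}=1/2$. Take $B=I$ and a symmetric chain with switching probability $p$. The transposition then has $\Delta_t=1-2p<0$.

For $K\ge3$, let $\phi=2\pi a/\ell$ attain the maximum in (4), and let $\theta=2\pi/K$. Take types uniform on $\mathbb Z_\ell$, moving from $z$ to $z+1$ with probability $p$. Index the labels by $\mathbb Z_K$ and set

$$B(z,k)=\frac{1+\cos(\phi z-\theta k+\psi)}K,$$

where $\psi$ is chosen so that the numbers $B(0,k)$ are distinct. Because $K\ge3$,

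$$\sum_kB(z,k)B(z',k+d)=\frac1K\Big[1+\tfrac12\cos\big(\phi(z'-z)-\theta d\big)\Big].$$

For $\tau(k)=k+1$, the quantity $2K\Delta_t(\tau)$ therefore equals

$$(1-p)(1-\cos\theta)+p\big(\cos\phi-\cos(\phi-\theta)\big)=(1-\cos\theta)\Big[1-p-p\,\frac{\sin(\phi-\pi/K)}{\sin(\pi/K)}\Big]. \tag{A.2}$$

This is negative for $p>p_{K,L}$. □

### Proof of Corollary 1

By (5), a permutation that moves $k$ labels has $\Delta_t(\tau)\ge kg$, and $\Delta_t(\tau)$ involves $2k$ entries of the table. The identity thus remains the unique maximizer if every frequency differs from its expectation by less than $g/2$. By Hoeffding's inequality, each frequency violates this with probability at most $2\exp(-Ng^2/2)$. A union bound completes the proof. □

### Proof of Corollary 2

Let $\theta=2\pi/K$, and let the centers $c_k$ be the unit vectors at angles $\theta k$. Let a unit move from $z$ to $z+a$ with probability $p$, where $a$ maximizes $\sin((2a-1)\pi/K)$. This maximum is at least $\cos(\pi/K)$, and it equals one if $K\equiv2\pmod4$. Under either hypothesis, (A.2) is therefore negative at $\phi=\theta a$.

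The nearest-center cells are cones. Differentiating the Gaussian measure of a cone with respect to the mean gives

$$B(z,k)=\frac1K+\frac\kappa\sigma\cos(\theta(k-z))+O(\sigma^{-2}).$$

Here $\kappa c_k$, with $\kappa>0$, is the integral of $x$ over cone $k$ under the standard Gaussian measure.

The matrix $B$ is circulant, so the deviations $B(z,k)-1/K$ have zero row and column sums. It follows that $C_t=B^\top PB/K$ is circulant with

$$C_t(j,j+d)=\frac1{K^2}+\frac{\kappa^2}{2\sigma^2}\big[(1-p)\cos(\theta d)+p\cos(\phi-\theta d)\big]+O(\sigma^{-3}).$$

By (A.2), $C_t(j,j+1)>C_t(j,j)$ for large $\sigma$. In a circulant matrix, some cyclic shift selects a largest entry in every row. Every maximizer must then do so too, and hence has no fixed point. □

### Proof of Proposition 2

We first show that the stated conditions make $\rho_t$ constant for large $t$. We then extend this to all $t$, and finally construct the counterexamples.

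**Large $t$ in part (i).** Assume (8), so that $p<1/2$. By the Cauchy–Schwarz inequality and $\mu Q=\mu$, every complex function $g$ satisfies $|\langle\bar g,Qg\rangle|\le\|g\|^2$. For $g\ne0$, the number $\langle\bar g,Pg\rangle/\|g\|^2$ therefore lies in the disc with center $1-p$ and radius $p$. So it is nonzero, and

$$|\arg\langle\bar g,Pg\rangle|\le\arcsin\frac p{1-p}<\frac{n\pi}K.$$

The same holds in the second model.

Suppose that $t\ge t_0$ and that $\tau=\rho_t\circ\rho_{t+1}^{-1}$ is not the identity. The operator $u\mapsto u\circ\tau$ on $\mathbb C^K$ is diagonalizable. Its eigenvectors with eigenvalues other than one span the vectors of the form $u-u\circ\tau$. These include a difference of two distinct coordinate vectors, which $\tilde B$ does not annihilate. Hence there is a $u$ with

$$u\circ\tau=\lambda u,\qquad\lambda\ne1,\qquad\tilde F:=\tilde Bu\ne0.$$

The eigenvalue $\lambda$ is a root of unity of order at most $K$.

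Apply (A.1) with $H(b)=\big(\sum_ku(\rho_t(k))b(k)\big)^m$ and $G=\bar H$, where $1\le m\le n$. With $F=B(u\circ\rho_t)$, we obtain

$$\mathbb E\big[\overline{F(z_t)}^{\,m}F(z_{t+1})^m\big]=\lambda^m\,\mathbb E\big[\overline{\tilde F(\tilde z_t)}^{\,m}\tilde F(\tilde z_{t+1})^m\big].$$

The right-hand side is nonzero, so $F\neq0$. Both expectations have arguments smaller than $n\pi/K$ in absolute value. With $\Theta=2\pi n/K\le2\pi/3$, it follows that $|\arg\lambda^m|<\Theta$ for $m=1,\dots,n$.

Put $\theta=|\arg\lambda|\in[2\pi/K,\Theta)$, and let $m$ be the least integer with $m\theta\ge\Theta$. Then $m\le n$ and

$$\Theta\le m\theta<2\Theta\le2\pi-\Theta.$$

This gives $|\arg\lambda^m|\ge\Theta$, a contradiction. So $\rho_{t+1}=\rho_t$ for $t\ge t_0$.

**Large $t$ in part (ii).** Let $p<1/2$. The rows of $B$ and all rearrangements of the rows of $\tilde B$ form a finite set. Choose $n$ so large that every function on this set is a polynomial of degree at most $n$. By Lemma 2, for large $t$,

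$$(b_t,b_{t+1})\overset d=(\tilde b_t\circ\rho_t,\ \tilde b_{t+1}\circ\rho_{t+1}).$$

Let $q$ be a row of $\tilde B$, and condition on the first component being $q\circ\rho_t$. According to the left-hand side, the second component equals $q\circ\rho_t$ with probability at least $1-p>1/2$. According to the right-hand side, it equals $q\circ\rho_{t+1}$ with probability at least $1-p$. So $q\circ\rho_t=q\circ\rho_{t+1}$ for every row $q$. The columns of $\tilde B$ are distinct, and therefore $\rho_t=\rho_{t+1}$.

**Extension to all $t$.** After relabeling the columns of $\tilde B$, we may assume that $\rho_t$ is the identity for large $t$. The two-way tables at late dates show that the two models have the same table $\langle f_j,P^sf_k\rangle$ at every lag $s\ge1$. Now fix any $t$. Applying (7) to the dates $t$ and $t+s$ gives

$$\langle f_j-f_{\rho_t(j)},P^sf_k\rangle=0\quad\text{for all }j,k\text{ and all }s\ge s_0,$$

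for some $s_0\ge1$. The matrix $P^{s_0}$ is invertible. By the Cayley–Hamilton theorem, $I$ is a linear combination of its positive powers. Thus $f_j-f_{\rho_t(j)}$ is orthogonal to every $f_k$, and hence to itself. By Assumption C, $\rho_t$ is the identity.

**Counterexample for part (i).** Let $\beta=\pi/K$, and define $p_0$ by $p_0/(1-p_0)=\sin(n\beta)$. If (8) fails, then $p_0\le p$.

The types are the multiples of $2\pi/(4nK)$ modulo $2\pi$, with uniform marginal law. The labels are indexed by $\mathbb Z_K$. Both models have the confusion matrix

$$B(z,k)=\frac{1+\cos(z-2\beta k)}K,$$

whose columns are distinct. With the notation of Lemma 1, let $\xi=0$ with probability $1-p_0$, and $\xi=\beta+\vartheta_j$ with probability $p_0w_j$. These values lie in the type space. Let $z_t$ be the random walk with increments distributed as $\xi$, and $\tilde z_t$ the one with increments distributed as $-\xi$. Both satisfy (1).

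Take $\rho_t(k)=k-t$. Then $\rho_t(y_t)$ is the label process of the walk $z_t-2\beta t$, whose increments are distributed as $\xi-2\beta$. By Lemma 1,

$$\mathbb E\sin\big(m(\xi-\beta)\big)=-(1-p_0)\sin(m\beta)+p_0\frac{\sin(m\beta)}{\sin(n\beta)}=0\quad\text{for }|m|\le n.$$

So $\mathbb Ee^{\mathrm im(\xi-\beta)}$ is real, which gives $\mathbb Ee^{\mathrm im(\xi-2\beta)}=\mathbb Ee^{-\mathrm im\xi}$ for $|m|\le n$.

It remains to check that $r$-way tables depend on the increments only through these coefficients. Consider any walk $\zeta_t$ on the type space with uniform marginals, whose increments have characteristic function $\chi$. Each entry of its $r$-way table is a fixed linear combination of the terms

$$\mathbb E\exp\Big(\mathrm i\sum_{l=1}^rs_l\zeta_{t_l}\Big)=\mathbb Ee^{\mathrm iS_1\zeta_{t_1}}\prod_{l=2}^r\chi(S_l)^{t_l-t_{l-1}},$$

where $s_l\in\{-1,0,1\}$ and $S_l=s_l+\dots+s_r$. Since $|S_1|\le r<4nK$, such a term vanishes unless $S_1=0$. In that case $|S_l|\le\min(l-1,\,r-l+1)\le n$. Hence (7) holds, although $\rho_t$ is not constant.

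**Counterexample for part (ii).** Let $p\ge1/2$. Take $B=I$ and uniform types on $\mathbb Z_K$. Let $z_t$ have increments $0$ or $1$, and let $\tilde z_t$ have increments $-1$ or $0$, each with probability $1/2$. Then (7) holds for all $r$ with $\rho_t(k)=k-t$. □

### Proof of Proposition 3

Put $\delta=\varepsilon/(2(1-\varepsilon))$, and identify each label with its center. Suppose the mapping is correct at $t$. By (3), a unit then moves from $j$ to its candidate $k\ne j$ if and only if

$$(x_t-j)(k-j)>(\tfrac12+\delta)(k-j)^2.$$

**Part (i).** Let $F$ be the cdf of $\eta_t$. A label that agrees with $z_t$ is changed with probability $a=F(-\frac12-\delta)$. A label that disagrees is changed with probability $b=F(\frac12-\delta)$. We have $a<b$ and $a+b\le1$. Recode types and labels as $\pm1$. If the mapping is correct at $t$, then

$$\mathbb E[h_t\mid h_{t-1},(z_s)_s]=(1-a-b)h_{t-1}+(b-a)z_t.$$

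Also $\mathbb E[y_t\mid h_{t-1},(z_s)_s]=\kappa z_t$ with $\kappa=2F(\frac12)-1>0$, and $\mathbb E[h_1\mid(z_s)_s]=\kappa z_1$.

Suppose the mapping has been correct before $t$. Then $\mathbb E[h_{t-1}\mid(z_s)_s]=\sum_{s<t}\gamma_sz_s$ with $\gamma_s\ge0$ and $\gamma_{t-1}>0$. The advantage of the identity over the transposition is

$$\mathbb E[h_{t-1}y_t]=\kappa\sum_{s<t}\gamma_s\,\mathbb E[z_sz_t].$$

Here $\mathbb E[z_sz_t]=(\mathbb Ez_t)^2+\operatorname{Var}(z_t)(\operatorname{tr}P-1)^{t-s}$. This is positive because $\operatorname{tr}P-1\ge1-2p>0$. The claim follows by induction.

**Part (ii).** First let $p=0$. While the mapping is correct, the label of a unit of type $z$ follows a time-homogeneous Markov chain. Every label is sent to $1$ when $x_t$ is large enough. So this chain has a unique stationary law $\nu_z$, and it converges to $\nu_z$ uniformly in the initial law.

After a long enough run of correct mappings, the next table is therefore arbitrarily close to $\sum_z\mu_z\nu_z(j)B(z,k)$, whatever happened before the run. In this limiting table, the advantage of the identity over the transposition of $0$ and $1$ is

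$$\Delta_\infty=\sum_z\mu_z\big(\nu_z(0)-\nu_z(1)\big)\big(B(z,0)-B(z,1)\big). \tag{A.3}$$

If $\Delta_\infty<0$, there is a $T_0$ such that any $T_0-1$ consecutive correct mappings are followed by an advantage below $\Delta_\infty/2$, and hence by an error.

The same $T_0$ works for small $p>0$. A unit changes type within $T_0$ dates with probability at most $T_0p$. Coupling it with a unit whose type is frozen over these dates changes the advantage by at most $2T_0p$. It thus suffices to make (A.3) negative.

Consider the middle type, for which $x_t\sim\mathrm N(0,\sigma^2)$. Its label moves from $0$ to $1$ with probability $u$, and from $1$ to $0$ with probability $v$, where

$$u=\mathbb P(x_t>\tfrac12+\delta)>0,\qquad v=\mathbb P(-\tfrac12<x_t<\tfrac12-\delta).$$

By symmetry, $\nu_0(-1)=\nu_0(1)$. The balance equation at label $0$ is then $\nu_0(0)u=\nu_0(1)v$. So $v<u$ implies $\nu_0(0)<\nu_0(1)$.

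Choose $\sigma_0$ such that $B(0,0)=B(0,1)=1/3$. If $\delta\ge1$, then $v=0<u$. If $0<\delta<1$, then at $\sigma=\sigma_0$

$$\tfrac13-v=\mathbb P(\tfrac12-\delta<x_t<\tfrac12)>\mathbb P(\tfrac12<x_t<\tfrac12+\delta)=\tfrac13-u,$$

because the Gaussian density is larger at $\frac12-s$ than at $\frac12+s$ for $s>0$. In both cases $v<u$.

For $\sigma$ slightly below $\sigma_0$ we still have $v<u$, while $B(0,0)>B(0,1)$. The term $z=0$ in (A.3) is then negative. Neither $\nu_z$ nor $B$ depends on $w$, so $\Delta_\infty<0$ for $w$ close to one.

Finally, $\varepsilon\ge2/3$ means $\delta\ge1$. While the mapping is correct, no unit can then enter label $0$. Hence $\nu_z(0)=0$ for all $z$, and $\nu_0(1)=1/2$. As $\sigma\to0$ we have $B\to I$, so that

$$\limsup_{\sigma\to0}\Delta_\infty\le-\frac w2+\frac{1-w}2.$$

This is negative for $w>1/2$. □

### Proof of Proposition 4

In an infinite cross-section the mappings are not random. So $h_{t-1}$ is a function of the unit's own past observations, and $C_t=A_{t-1}^\top DPB_t$.

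Let $A$ be a confusion matrix with $a=\min_kA(k,k)>0$ and $\alpha=\alpha(A)$. If $\alpha>0$, write $A=a(I+\alpha R)$ with $R=(A/a-I)/\alpha\ge0$. The numerator in (9) is at least one, so $\alpha\ge1/a-1$ and the row sums of $R$ are at most one. Definition (9) also gives $\mu R\le\mu$, so the row sums of $R^\dagger$ are at most one. If $\alpha=0$, then $A=I$ and we take $R=0$.

Let $\alpha_1,\alpha_2,\alpha_3$ be the three terms in (10). Applying this representation to $A_{t-1}$ and $B_t$ shows that $C_t$ is a positive multiple of $DM$, where

$$M=(I+\alpha_1R_1^\dagger)(I+\alpha_2Q)(I+\alpha_3R_3),\qquad 
M^\dagger=(I+\alpha_3R_3^\dagger)(I+\alpha_2Q^\dagger)(I+\alpha_1R_1).$$

Lemma 3 applies to both products. For $j\ne k$, it gives

$$\mu_jM_{jk}\le S\mu_jM_{kk},\qquad\mu_jM_{jk}=\mu_kM^\dagger_{kj}\le S\mu_kM_{jj}.$$

Multiplying these inequalities yields $C_t(j,k)^2\le S^2C_t(j,j)C_t(k,k)$. By the inequality of arithmetic and geometric means,

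$$\Delta_t(\tau)\ge(1-S)\sum_{j:\,\tau(j)\ne j}C_t(j,j).$$

This is positive unless $\tau$ is the identity, because $M_{jj}\ge1$.

For the converse, let $\mu$ be uniform, and let $U$ be the cyclic shift matrix with $U_{j,j+1}=1$. Take

$$A_1=B_1=\frac{I+\alpha_1U^\top}{1+\alpha_1},\qquad P=\frac{I+\alpha_2U}{1+\alpha_2},\qquad B_2=\frac{I+\alpha_3U}{1+\alpha_3},$$

with $p=\alpha_2/(1+\alpha_2)$. The three terms in (10) are then $\alpha_1,\alpha_2,\alpha_3$, and $C_2$ is proportional to

$$I+SU+(\alpha_1\alpha_2+\alpha_1\alpha_3+\alpha_2\alpha_3)U^2+\alpha_1\alpha_2\alpha_3U^3.$$

For $K\ge4$, the diagonal entries of this matrix equal one, and the entries $(j,j+1)$ equal $S>1$. The cyclic shift therefore has a larger overlap than the identity. □
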